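# A Polylogarithmic Bicriteria Approximation for Length-Bounded Paths Interdiction in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-bounded Paths Interdiction in Continuous Domain (cLPI) measures the resilience of a network by the least total impact on its nodes that pushes every target pair to distance at least $T$. The weight of each node is an arbitrary non-decreasing function of the impact it receives. Nguyen and Thai showed how to reach distance $(1-\varepsilon)T$ at $O(\ln(|\mathcal F|/\varepsilon))$ times the optimum, where $\mathcal F$ is the set of short paths. On $n$ nodes, this ratio can be of order $n\log n$.

We show that in undirected networks the same distance can be reached at $\varepsilon^{-1}\log^{O(1)}(n/\varepsilon)$ times the optimum, in expected time polynomial in the input length and $1/\varepsilon$. The number of pairs and the monotone weight functions are unrestricted. In particular, the result covers undirected length-bounded multicut with arbitrary lengths and costs. The algorithm combines two oracles, *Potential Rounding* and *Path Certification*, which work upward through the distance scales without compounding their losses. The exponent of the logarithm is large, so the contribution is theoretical.

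## I. Introduction

A network can remain connected and still fail its users, because every remaining route is too slow or too lossy. Nguyen and Thai [1] introduced cLPI to measure the effort needed to cause such a failure. An impact $x_v\ge0$ gives node $v$ the weight $f_v(x_v)$, and the goal is to make all paths between target pairs long while minimizing $\sum_v x_v$.

An algorithm for cLPI estimates resilience only as well as its approximation ratio allows. The algorithms of [1] treat each short path as an item to be covered, and so lose the logarithm of the number of such paths. That number can be exponential in $n$.

The fractional covering bound is itself weak, as an example in the style of [4] shows. Join $k$ gadgets in series, each consisting of a removable node of weight $0$ and cost $1$ in parallel with a permanent node of weight $1$. Let $T=k/2$. Removing a $2/k$ fraction of every removable node covers all short paths at total cost $2$. Yet reaching even distance $T/2$ takes $k/4$ removals. Our algorithm therefore uses a stronger relaxation.

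**Contributions.**

- For undirected cLPI with any number of pairs and arbitrary non-decreasing weight functions, we reach distance $(1-\varepsilon)T$ at $O(\varepsilon^{-1}\log^{138}(2n/\varepsilon))$ times the optimum. The expected time is polynomial in the input length and $1/\varepsilon$ (Theorem 1). To our knowledge, this is the first polylogarithmic guarantee for general undirected length-bounded multicut at constant $\varepsilon$.
- We give a rounding procedure that turns a small expected stretch, spread over many links, into jumps on a few links. The linear program that guides it has polynomial size.
- We give a family of path inequalities that converts separation up to a polylogarithmic factor in distance into separation up to a factor $1-\varepsilon$.

**Organization.** Section II discusses applications and earlier work. Section III states the result and sets up the framework. Sections IV and V present the two oracles. Section VI discusses the limits of the guarantee, and Section VII concludes.

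## II. Application and Related Work

### A. cLPI in network assessment

Latency adds along a path, and so does the negative logarithm of the delivery probability, so both can serve as weights [1]. Our algorithm needs only $O(\log n)$ values of each weight function.

Several discrete problems are special cases. Weights on edges are handled by subdividing the edges. *Length-bounded multicut* is obtained by letting $f_v(x)$ be the original length of $v$ when $x$ is below the removal cost of $v$, and $T$ otherwise. The *QoS degradation* problem of [3] is obtained from step functions. Theorem 1 applies to the undirected versions of both.

### B. Existing algorithms

The ratios of Kuhnle, Crawford and Thai [2] for length-bounded multicut, and of Nguyen and Thai [3] for QoS degradation, grow at least linearly with the number of hops of a short path. For one pair and unit lengths, Baier et al. [4] meet the threshold exactly with ratio $O(\sqrt n)$ for node removal and $O(n^{2/3})$ for edge removal. Lee [5] rules out constant ratios under the Unique Games Conjecture, even with constant slack in the distance. Exact algorithms are known under treewidth restrictions; see Etgar, Gilbert and Tucker-Foltz [6]. Ordinary undirected multicut has a logarithmic approximation [7].

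We use four established tools: sparse covers [8], region growing [7], selection by randomly shifted minima in the spirit of [9], and the round-or-cut use of the ellipsoid method [10], [11]. The program in Section IV resembles repeated conditioning in a lift-and-project hierarchy.

## III. Preliminaries

### A. Problem formulation

**Definition 1 (undirected cLPI [1]).** An instance consists of an undirected graph $G=(V,E)$ with $n$ nodes, non-decreasing functions $f_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, a set $S$ of node pairs and a threshold $T>0$. A vector $\mathbf x\ge0$ is *$\varepsilon$-feasible* if
$$\sum_{v\in P}f_v(x_v)\ge(1-\varepsilon)T$$
for every path $P$ joining a pair of $S$. It is *feasible* if this holds with $\varepsilon=0$. We write $\|\mathbf x\|=\sum_v x_v$, and $\mathrm{OPT}$ for the infimum of $\|\mathbf x\|$ over feasible vectors.

**Theorem 1.** *There is a randomized algorithm that, given an undirected cLPI instance and rationals $\varepsilon\in(0,1)$ and $B>0$, does one of the following:*

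1. *correctly reports that no feasible vector has norm at most $B$;*
2. *returns an $\varepsilon$-feasible $\mathbf x$ with $\|\mathbf x\|\le O(\varepsilon^{-1}\log^{138}(2n/\varepsilon))\,B$.*

*It evaluates each $f_v$ at $\lceil\log_2n\rceil+1$ points. Its expected running time is polynomial in the input length and $1/\varepsilon$.*

If $2^{-b}\le \mathrm{OPT}\le2^b$, then doubling $B$ from $2^{-b}$ gives this ratio against $\mathrm{OPT}$ within $O(b+1)$ runs.

We derive Theorem 1 from a result on hypergraphs. Let $\Omega$ be a finite set of *points* and $\mathcal E$ a multiset of nonempty subsets of $\Omega$, called *links*. Link $e$ has an integer length $\ell_e\ge1$ and a rational cost $c_e>0$. One may travel between any two points of $e$ at length $\ell_e$. For $F\subseteq\mathcal E$, let $d_F$ be the distance after the links of $F$ are removed.

**Theorem 2.** *Let $S$ be a set of pairs of points, $D$ a positive integer, $B>0$ and $\varepsilon\in(0,1)$. Let $M=2^\lambda$, with $\lambda$ an integer, be at least $|\Omega|$, $|\mathcal E|$, $D$, $c(\mathcal E)/B$, $\varepsilon^{-2}$ and a sufficiently large absolute constant. In expected time polynomial in $M$ and the input length, one can either*

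1. *correctly report that no $F$ with $c(F)\le B$ has $d_F\ge D$ on all pairs of $S$, or*
2. *find $F$ with $c(F)=O(\lambda^{138}B/\varepsilon)$ and $d_F\ge(1-\varepsilon)D$ on all pairs of $S$.*

*Proof of Theorem 1 from Theorem 2.* Let $N$ be the least power of two that is at least $n/\varepsilon$ and at least a large constant. Put
$$M=N^6,\quad \upsilon=\frac{\varepsilon T}{2n},\quad D=\lceil T/\upsilon\rceil,\quad i_{\max}=\lceil\log_2n\rceil,\quad b_i=\frac{2^iB}{n}.$$
The points are the edges of $G$, together with two points $v^+,v^-$ for each node $v$. For $0\le i\le i_{\max}$, link $(v,i)$ consists of $v^+$, $v^-$ and the edges at $v$. Its length is $\lfloor\min\{f_v(b_i),T\}/\upsilon\rfloor+1$. Its cost is $b_{i+1}$ if $i<i_{\max}$, and $N^3B$ otherwise. A pair $(s,t)$ becomes $(s^+,t^-)$. Apply Theorem 2 with budget $4B$ and accuracy $\varepsilon/2$.

Suppose $\mathbf x^*$ is feasible and $\|\mathbf x^*\|\le B$. Remove every link $(v,i)$ with $b_i<x_v^*$. This costs at most $4\|\mathbf x^*\|$. Each remaining link of $v$ is longer than $\min\{f_v(x_v^*),T\}/\upsilon$, so all pairs are at distance at least $D$. A negative report is therefore correct.

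If a set $F$ is returned, then $c(F)<N^3B$, so $F$ contains no link $(v,i_{\max})$. Set $x_v=b_i$ for the least $i$ with $(v,i)\notin F$. Then $\|\mathbf x\|\le B+c(F)$. A simple path has at most $n$ nodes, so every path joining a pair has weight at least $\upsilon((1-\varepsilon/2)D-n)\ge(1-\varepsilon)T$. ∎

### B. General model of the solution

It remains to prove Theorem 2. Hidden constants are absolute, and numerical inequalities use that $\lambda$ is large.

**Parameters.** Choose powers of two $K\in[\lambda^{23},2\lambda^{23})$ and $H\in[11\lambda,22\lambda)$, and put
$$\theta=\lambda^{-6},\qquad \alpha=K^3,\qquad \beta=\lambda^{21}K^2,$$
$$L=\lceil 8\lambda/\log_2K\rceil,\qquad Z=4\lambda(\lambda+1),\qquad \Gamma=6HZ(L+1)^2 .$$
Then $L\le\lambda$, $M^8\le K^L\le M^9$ and $\Gamma=O(\lambda^5)$. A *scale* is a number $2^i\le M^2$ with $i\in\mathbb Z$. We write $\operatorname{osc}_eY=\max_{v\in e}Y(v)-\min_{v\in e}Y(v)$.

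**The relaxation.** The *vector of* a set $F\subseteq\mathcal E$ has coordinates
$$p_e=\mathbf 1[e\in F],\qquad y(u,v,i)=\mathbf 1[\bar d_F(u,v)=i]\quad(0\le i\le M^2+1),$$
where $\bar d_F=\min\{d_F,M^2+1\}$. A linear inequality is *valid* if all these vectors satisfy it. For any $(p,y)$, write
$$q_r(u,v)=\sum_{i>r}y(u,v,i).$$

The *basic constraints* say that $p\in[0,1]^{\mathcal E}$, that $y(u,v,\cdot)=y(v,u,\cdot)$ is a probability vector, that $y(u,u,0)=1$, and that
$$\sum_ec_ep_e\le B,\qquad q_{D-1}(s,t)=1\quad((s,t)\in S),$$
$$q_r(u,v)\le q_{r/2}(z,u)+q_{r/2}(z,v)\quad(u,v,z\in\Omega,\ \text{scales } r\ge1).\tag{1}$$
Until the end of Section V, $(p,y)$ is a fixed rational vector satisfying them.

**Definition 2.** A set $F$ is *$(r,w)$-faithful* if $d_F(u,v)\le r/\alpha$ implies $q_r(u,v)\le w$. A *faithful family at scale $r$* is a sequence $F_{r,0},\dots,F_{r,\lambda}$ with $F_{r,0}=\emptyset$ and $F_{r,\lambda}=\mathcal E$, in which each $F_{r,j}$ is $(r,2^{-j})$-faithful and costs at most $2^j\beta B$.

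The two prescribed members always meet these requirements. If $r<\alpha$, all other members can be empty, since lengths are at least $1$.

**The framework.** The ellipsoid method proposes $(p,y)$. We then proceed as follows.

1. Faithful families are built in increasing order of scale.
2. At scale $r$, *Potential Rounding* (PR) uses the smaller scales to round the distance profile around each point.
3. *Path Certification* (PC) combines these profiles into a faithful family at scale $r$, with the same $\alpha$ and $\beta$.
4. After the last scale, PC takes one member of each family and checks all pairs.

A failure at any step yields a valid inequality that $(p,y)$ violates.

## IV. Potential Rounding Oracle

Define $g(i)=2^{i-H}$ for $i=0,\dots,H$. Extend $g$ linearly between these integers and by constants outside $[0,H]$. Then $0\le g'\le g\le1$ almost everywhere, and $g(x+1)\le2g(x)$.

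PR receives a scale $r\ge\alpha$, faithful families at the smaller scales, a number $w\in[1/M,1]$ and a point $z$. Put
$$\tau=\frac r{2H},\qquad h_z(v)=\sum_i g(i/\tau)\,y(z,v,i).$$
Note that
$$h_z(z)=2^{-H},\qquad q_{r/2}(z,v)\le h_z(v).\tag{2}$$
PR approximates $\tau h_z$ by a random function that, where $h_z$ is small, varies slowly on all but a cheap set of links.

For intuition, regard $(p,y)$ as the mean of a random solution. On a cluster, we split a distance potential into a *near* part, made of the values close to the value at the cluster's center, and a *far* part. The near part has a smaller range. The far part rarely varies, so its mean has a small slope. We can therefore compose it with a random staircase, which makes it locally constant on most links. Both parts are then split again.

Two features control the recursion. First, all branches draw their clusters from the same covers, which keeps the program small and limits how often a link is charged. Second, a control term steers each branch to coarse clusters wherever they suffice, so expensive fine clusters are rarely used.

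### A. The extension program

We use the sparse cover theorem of Awerbuch and Peleg [8]. For an undirected graph with positive edge lengths and $N$ vertices, an integer $k\ge1$ and $R>0$, it finds in polynomial time a collection of clusters with three properties. Every ball of radius $R$ lies in a cluster. Every cluster has a center within distance $(2k-1)R$ of all its vertices. Every vertex lies in at most $2kN^{1/k}$ clusters.

For a scale $\rho<r$ and a *level* $j\in\{0,\dots,\lambda\}$, apply this theorem to $d_{F_{\rho,j}}$, treating each remaining link as a clique, with $k=\lambda$ and
$$R_\rho=\frac{\rho}{2\lambda\alpha}.$$
Write $j(C)$ for the level of a cluster $C$ and $z_C$ for its center. Clusters of different scales or levels count as distinct. Each point lies in at most $Z$ clusters of a given scale. Faithfulness gives
$$q_\rho(z_C,u)\le2^{-j(C)}\qquad(u\in C).\tag{3}$$
For each scale, level and point $u$, fix a *home cluster* that contains the ball of radius $R_\rho$ around $u$. Clusters of level $\lambda$ are singletons.

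**The tree.** Each node $\nu$ has a domain $U_\nu$, a scale $\rho_\nu$ and an activity $a_\nu$. The root has $(\Omega,\tau/K,w)$, and nodes of depth $L$ are leaves. Every other node $\nu$ has two children for each cluster $C$ of scale $\rho_\nu$ that meets $U_\nu$:
$$\text{near child: }(U_\nu\cap C,\ \rho_\nu/K,\ a_\nu),\qquad \text{far child: }(U_\nu\cap C,\ \rho_\nu,\ a_\nu/K).$$
When $\nu$ and $C$ are clear, we denote these children by the subscripts $\mathrm{near}$ and $\mathrm{far}$. At each depth, a point lies in at most $(2Z)^L\le K^L\le M^9$ domains. Hence the tree has polynomial size.

A *selection at $u$* is a subtree obtained by starting at the root and keeping, at each non-leaf node reached, the two children for one cluster containing $u$.

**The constraints.** The program has real variables $\varphi_\nu(v)$ and nonnegative variables $\sigma_\nu(e)$, $k_\nu(e)$ and $\gamma_{\nu C}(v)$. They represent a potential, its slope, a weighted removal probability and the control term. Let $W_\nu=3HK\rho_\nu$.

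- **(E1)** $\varphi_{\rm root}=\tau h_z$. If $v\in e$ and $\ell_e\le\tau$, then $\sigma_{\rm root}(e)\le2h_z(v)$.
- **(E2)** $\varphi_{\rm near}+\varphi_{\rm far}=\varphi_\nu+(\rho_\nu/K)\gamma_{\nu C}$.
- **(E3)** $\operatorname{osc}_e\varphi_\nu\le\ell_e\sigma_\nu(e)+W_\nu k_\nu(e)$.
- **(E4)** $k_{\rm far}(e)\le k_\nu(e)$. If $v\in e$ and $\ell_e\le\rho_\nu$, then
$$\sigma_{\rm far}(e)\le\gamma_{\nu C}(v),\qquad\sigma_{\rm near}(e)\le\sigma_\nu(e)+2\gamma_{\nu C}(v)/K.$$
- **(E5)** For every point $u$, selection $\mathcal S$ at $u$, link $e$, and cluster $C\ni u$ of a scale $\rho$ used in the tree,
$$\sum_{\nu\in\mathcal S}k_\nu(e)\le\Gamma p_e,\qquad \sum_{\substack{\nu\in\mathcal S\text{ non-leaf}\\ \rho_\nu=\rho}}\gamma_{\nu C}(u)\le\Gamma\big(q_\rho(z_C,u)+2^{1-H}\big).$$

Constraint (E5) has a linear formulation of polynomial size. For each sum, give every node whose domain contains $u$ an auxiliary variable. At a leaf, require it to be at least the node's own term. Elsewhere, require it to be at least that term plus the variables of the two children, for every cluster containing $u$. Impose the upper bound at the root.

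**Lemma 1.** *Whatever covers define the tree, the extension program is feasible when $(p,y)$ is replaced by the vector of any set $F\subseteq\mathcal E$.*

*Proof.* Let $X(v)=\bar d_F(z,v)$. For each node we construct a piecewise linear function $\Phi_\nu:\mathbb R\to\mathbb R$ and a step function $m_\nu$ with $m_\nu\ge|\Phi_\nu'|$ almost everywhere. Write $\kappa_\nu=\max m_\nu$. At the root, take $\Phi(x)=\tau g(x/\tau)$ and $m=\mathbf 1_{[0,H\tau)}$.

Call the intervals $[i\rho,(i+1)\rho)$ the *$\rho$-cells*. For a cluster $C$ of scale $\rho$, let its *window* $I_C$ be the union of the $\rho$-cells that meet
$$[X(z_C)-(H+1)\rho,\ X(z_C)+(H+1)\rho].$$
A window has at most $3H$ cells. At a node $\nu$ of scale $\rho$, let $\Phi^{\rm in}(x)$ be the value of $\Phi_\nu$ at the point of the closure of $I_C$ nearest to $x$. Define
$$\Phi_{\rm near}(x)=\Phi^{\rm in}(x)+\frac{\rho\kappa_\nu}K\,g\Big(\frac{|x-X(z_C)|}\rho\Big),\qquad m_{\rm near}=\Big(m_\nu+\frac{\kappa_\nu}K\Big)\mathbf 1_{I_C},$$
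$$\Phi_{\rm far}=\Phi_\nu-\Phi^{\rm in},\qquad m_{\rm far}=m_\nu\mathbf 1_{\mathbb R\setminus I_C}.$$
By induction, $m_\nu$ dominates $|\Phi'_\nu|$, is constant on $\rho_\nu$-cells, and is supported in an interval of length at most $W_\nu$.

Now set
$$\varphi_\nu=\Phi_\nu\circ X,\qquad k_\nu(e)=\kappa_\nu\mathbf 1[e\in F],\qquad \gamma_{\nu C}(v)=\kappa_\nu\,g\big(|X(v)-X(z_C)|/\rho_\nu\big).$$
For $e\in F$, let $\sigma_\nu(e)=0$. For $e\notin F$, let $\sigma_\nu(e)$ be the Lipschitz constant of $\Phi_\nu$ on $[\min_eX,\max_eX]$, an interval of length at most $\ell_e$.

Constraints (E2) and (E3) and the bound on $k_{\rm far}$ follow directly. Constraint (E1) and the bound on $\sigma_{\rm near}$ follow from $g'\le g$ and $g(x+1)\le2g(x)$. If $\sigma_{\rm far}(e)>0$, the interval $[\min_eX,\max_eX]$ leaves $I_C$. When $\ell_e\le\rho_\nu$, every $v\in e$ then has $|X(v)-X(z_C)|\ge H\rho_\nu$, so $\gamma_{\nu C}(v)=\kappa_\nu\ge\sigma_{\rm far}(e)$. This proves (E4).

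Since $|X(u)-X(z_C)|\le\bar d_F(z_C,u)$, we have $\gamma_{\nu C}(u)\le\kappa_\nu(q_{\rho_\nu}(z_C,u)+2^{1-H})$. So (E5) follows once we show $\sum_{\nu\in\mathcal S}\kappa_\nu\le\Gamma$.

Call the root and the near children in $\mathcal S$ *heads*. Let $\mathcal H_i$ be the set of heads of scale $\tau/K^{i+1}$, and put
$$\mu_i=\max_x\sum_{\nu\in\mathcal H_i}m_\nu(x),\qquad\hat\kappa_i=\sum_{\nu\in\mathcal H_i}\kappa_\nu.$$
Thus $\mu_0=\hat\kappa_0=1$. Follow the chain of far children from a head $\nu$. Once $x$ has appeared in a window, $m(x)$ is zero for the rest of the chain. The near children of the chain therefore have total $m$-value at most $m_\nu(x)+L\kappa_\nu/K$ at $x$. Hence
$$\mu_{i+1}\le\mu_i+L\hat\kappa_i/K.$$

For $i\ge1$, the functions $m_\nu$ with $\nu\in\mathcal H_i$ are all supported on the windows of the at most $Z$ clusters of scale $\tau/K^i$ that contain $u$. They are constant on each of the at most $3HZ$ cells of these windows. Hence $\hat\kappa_i\le3HZ\mu_i$, which also holds for $i=0$.

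It follows that $\mu_i\le(1+3HZL/K)^L\le2$ and $\hat\kappa_i\le6HZ$. There are at most $L+1$ values of $i$, each chain has at most $L+1$ nodes, and $\kappa$ does not increase along a chain. The total is at most $\Gamma$. ∎

The vector $(p,y)$ appears only in the right-hand sides of the program, and it appears linearly. If the program is infeasible, Farkas' lemma and Lemma 1 give a valid inequality that $(p,y)$ violates, and PR returns it. By taking an extreme ray, we may assume that its encoding length is bounded by a polynomial independent of $(p,y)$. From now on, fix a feasible solution.

### B. Staircase rounding

For each node, put
$$\delta_\nu=\theta a_\nu\rho_\nu,\qquad\Delta_\nu=\frac{\delta_\nu}{4\lambda+4},\qquad t_\nu=\frac{\delta_\nu}{\lambda^7}.$$
All three shrink by a factor $K$ from a node to either child. We omit the subscript $\nu$ when the node is clear.

A *random staircase* of period $t$ has a uniform phase $\zeta\in[0,t)$ and is given by
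$$Q(x)=\zeta+it+\min\{t,\ K(x-\zeta-it)\}\qquad\text{for }x\in[\zeta+it,\zeta+(i+1)t).$$
It has slope $K$ on *ramps* of length $t/K$ and is constant elsewhere. It satisfies $|Q(x)-x|\le t$ and $\mathbb E[Q(x')-Q(x)]=x'-x$. A fixed interval of length $b$ meets a ramp with probability at most $1/K+b/t$.

For a cluster $C$ of scale $\rho$ and level $j$, define the boundary penalty
$$\pi_C(v)=\max\{0,\ 1-d_{F_{\rho,j}}(v,\Omega\setminus C)/R_\rho\}.$$
It vanishes when $C$ is a home cluster of $v$.

**Algorithm 1: Staircase Rounding**

1. At each leaf, set $Y_\nu=\varphi_\nu$.
2. At each other node, working upward, draw for each of its clusters $C$ a staircase $Q_{\nu C}$ of period $t_\nu$ and a uniform $\xi_{\nu C}\in[0,\Delta_\nu]$. All draws are independent. On $U_\nu\cap C$, set
$$Y_{\nu C}=Y_{\rm near}+Q_{\nu C}(Y_{\rm far})+4\Delta_\nu\,j(C)+2\delta_\nu\pi_C+\xi_{\nu C}.$$
For $v\in U_\nu$, set $Y_\nu(v)=\min_{C\ni v}Y_{\nu C}(v)$.
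3. Return $Y_{\rm root}$.

At a given node, the *offset* of $C$ is the deterministic nonnegative function
$$o_C=(\rho/K)\gamma_{\nu C}+4\Delta\,j(C)+2\delta\,\pi_C .$$

**Lemma 2.** *For every outcome, $|Y_\nu-\varphi_\nu|\le\delta$ on $U_\nu$. At a non-leaf node,*
$$|Y_{\nu C}-\varphi_\nu-o_C-\xi_{\nu C}|\le2t\quad\text{on }U_\nu\cap C,\tag{4}$$
*and the level-$\lambda$ home cluster $C$ of any $v\in U_\nu$ satisfies $(\rho/K)\gamma_{\nu C}(v)\le\Delta$.*

*Proof.* For the last claim, $z_C=v$ and some selection at $v$ contains $\nu$. So (E5) gives $\gamma_{\nu C}(v)\le\Gamma2^{1-H}\le M^{-10}\le a_\nu$. The claim follows because $a_\nu\rho/K\le\Delta$.

The other claims are proved by induction from the leaves. By (E2), the left side of (4) is at most $t+2\delta/K\le2t$. Thus $Y_\nu\ge\varphi_\nu-2t$. The level-$\lambda$ home cluster gives $Y_\nu\le\varphi_\nu+(4\lambda+2)\Delta+2t\le\varphi_\nu+\delta$. ∎

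For the rest of this section, fix a link $e$ with
$$\ell_e\le\tau,\qquad\min_{v\in e}h_z(v)\le w/2,\tag{5}$$
and a point $u\in e$. For a non-leaf node with $u\in U_\nu$, let $j_\nu$ be the least level at which the home cluster $C$ of $u$ satisfies $(\rho/K)\gamma_{\nu C}(u)\le\Delta$. This level exists by Lemma 2.

We now define a deterministic set of *visited* nodes, beginning with the root. A visited node is *terminal* if one of the following holds, and its *type* is the first that does:

- **(a)** $W_\nu k_\nu(e)>\delta/K$;
- **(b)** $\ell_e\ge R_\rho/2$;
- **(c)** $\nu$ is a leaf;
- **(d)** $e\in F_{\rho,j}$ for some $j\le j_\nu$.

At a visited node that is not terminal, a cluster $C$ is *admissible* if $o_C(v)<4\Delta(j_\nu+1)$ for some $v\in e\cap C$. The two children for each admissible cluster are visited.

**Lemma 3.** *Every visited node has $e\subseteq U_\nu$ and $\sigma_\nu(e)\le2K^2\theta a_\nu$. At a visited node that is not terminal:*

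1. *every admissible $C$ satisfies $e\subseteq C$, $\operatorname{osc}_e\pi_C\le\ell_e/R_\rho$ and $\operatorname{osc}_eY_{\rm far}\le4\delta/K$;*
2. *every cluster $C^*$ minimizing $\min_{v\in e\cap C}Y_{\nu C}(v)$ is admissible, and $\operatorname{osc}_eY_\nu\le\operatorname{osc}_eY_{\nu C^*}$.*

*Proof.* We induct downward with the stronger bound
$$\sigma_\nu(e)\le(K^2+2\,\mathrm{depth}(\nu))\,\theta a_\nu.$$
At the root it follows from (E1) and (5).

Let $C$ be admissible, with witness $v$. Since $4\Delta(j_\nu+1)\le\delta$,
$$j(C)\le j_\nu,\qquad\pi_C(v)<\tfrac12,\qquad\gamma_{\nu C}(v)<K\theta a_\nu.$$
The node is not terminal, so $e\notin F_{\rho,j(C)}$ and $\ell_e<R_\rho/2$. This gives $e\subseteq C$ and the bound on $\operatorname{osc}_e\pi_C$. By (E4),
$$\sigma_{\rm far}(e)\le K^2\theta a_{\rm far},\qquad\sigma_{\rm near}(e)\le\sigma_\nu(e)+2\theta a_\nu,$$
which continues the induction.

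We have $\ell_e\le\rho/K^3$, and (a) fails. So (E3) and (E4) give $\operatorname{osc}_e\varphi_\nu\le3\delta/K$ and $\operatorname{osc}_e\varphi_{\rm far}\le2\delta/K$. Lemma 2 then gives $\operatorname{osc}_eY_{\rm far}\le4\delta/K$.

For part 2, let $v$ attain the minimum for $C^*$, and compare with the level-$j_\nu$ home cluster of $u$. By (4),
$$o_{C^*}(v)\le4\Delta j_\nu+2\Delta+3\delta/K+4t<4\Delta(j_\nu+1).$$
So $C^*$ is admissible and contains $e$. On $e$ we have $Y_\nu\le Y_{\nu C^*}$, and the two functions have the same minimum. ∎

Next we split the oscillation into a slope part and a jump part. Put $\alpha_1=4\lambda^2\theta\alpha$. For each visited node we define nonnegative random variables $A_\nu$ and $J_\nu$, depending only on the draws at $\nu$ and below, such that
$$\operatorname{osc}_eY_\nu\le\alpha_1a_\nu\ell_eA_\nu+J_\nu.\tag{6}$$

*Terminal nodes.* Set $A_\nu=1$. Set $J_\nu=0$ for type (b), and $J_\nu=W_\nu k_\nu(e)+2\delta$ otherwise. By (E3) and Lemmas 2 and 3,
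$$\operatorname{osc}_eY_\nu\le\theta\alpha a_\nu\ell_e+W_\nu k_\nu(e)+2\delta.$$
For type (b), the last two terms total at most $3\delta\le12\lambda\theta\alpha a_\nu\ell_e$. So (6) holds for all four types.

*Other visited nodes.* For an admissible $C$, let
$$x=\min_eY_{\rm far},\qquad x'=\max_eY_{\rm far},\qquad x''=\min\{x',\ x+\alpha_1a_{\rm far}\ell_eA_{\rm far}\}.$$
Then $0\le x'-x''\le J_{\rm far}$. Let $\iota_C$ be the indicator that $[x,x']$ meets a ramp of $Q_{\nu C}$. Define
$$A_{\nu C}=A_{\rm near}+\iota_CA_{\rm far}+1/\lambda,\qquad J_{\nu C}=J_{\rm near}+Q_{\nu C}(x')-Q_{\nu C}(x'').$$
We have $Ka_{\rm far}=a_\nu$, and the penalty term oscillates by at most $2\delta\ell_e/R_\rho=\alpha_1a_\nu\ell_e/\lambda$. Hence $\operatorname{osc}_eY_{\nu C}\le\alpha_1a_\nu\ell_eA_{\nu C}+J_{\nu C}$. Set $(A_\nu,J_\nu)=(A_{\nu C^*},J_{\nu C^*})$, breaking ties in a fixed order. Lemma 3 gives (6).

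The choice of $C^*$ depends on the draws below $\nu$. The next lemma shows that this dependence costs little.

**Lemma 4.** *At a visited node that is not terminal, every nonnegative function $\Psi$ satisfies*
$$\mathbb E\,\Psi(A_\nu,J_\nu)\le(1+1/\lambda)\max_{C\ \mathrm{admissible}}\mathbb E\,\Psi(A_{\nu C},J_{\nu C}).$$

*Proof.* Give each admissible $C$ the score $\xi_{\nu C}+\min_e(\varphi_\nu+o_C)$. Call $C$ a *candidate* if its score is within $4t$ of the least score. By (4), $C^*$ is a candidate.

There are at most $Z$ admissible clusters, since all contain $u$. Two given scores are within $4t$ of each other with probability at most $8t/\Delta$. So the expected number of candidates is at most $1+8Z^2t/\Delta\le1+1/\lambda$.

The set of candidates depends only on the shifts $\xi_{\nu C}$ at $\nu$, and these are independent of every pair $(A_{\nu C},J_{\nu C})$. Bounding $\Psi(A_\nu,J_\nu)$ by the sum over candidates proves the lemma. ∎

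**Lemma 5.** $\Pr[A_{\rm root}>2\lambda]\le41/M^2$.

*Proof.* We show that a visited node at depth $L-i$ satisfies $\mathbb E\,2^{A_\nu}\le2\exp(3i/\lambda)$, which is less than $41$. This is clear at terminal nodes.

At any other visited node, let $C$ be admissible and condition on the draws in the far subtree. By Lemma 3, $\iota_C=1$ with probability at most $(1+4\lambda^7)/K\le1/(41\lambda)$. Thus $\mathbb E\,2^{\iota_CA_{\rm far}}\le1+1/\lambda$. The near subtree is independent of these draws, so
$$\mathbb E\,2^{A_{\nu C}}\le2^{1/\lambda}(1+1/\lambda)\,\mathbb E\,2^{A_{\rm near}}.$$
Lemma 4 completes the induction, and Markov's inequality gives the claim. ∎

Define
$$\Lambda_e=\sum_{\rho}\sum_{j=1}^\lambda2^{-j}\,\mathbf 1[e\in F_{\rho,j}],$$
where $\rho$ ranges over $\tau/K,\dots,\tau/K^L$.

**Lemma 6.** $\displaystyle\Pr[J_{\rm root}>0]\le\frac{O(\lambda^{20})}{w}\Big(K^2p_e+\frac{\Lambda_e}K\Big)+\frac{18\lambda^8}{M^2}$.

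*Proof.* For $b\ge0$, let
$$\chi_\nu(b)=\mathbf 1[b>0]+\mathrm{depth}(\nu)\,b/t_\nu.$$
This function is subadditive, and $\chi_\nu\le\chi_{\rm near}$.

Condition on the far subtree of an admissible $C$. The increment $Q_{\nu C}(x')-Q_{\nu C}(x'')$ has mean at most $J_{\rm far}$. It is positive with probability at most $\mathbf 1[J_{\rm far}>0]/K+J_{\rm far}/t_\nu$. Since $t_{\rm far}=t_\nu/K$, its expected $\chi_\nu$-value is at most $\chi_{\rm far}(J_{\rm far})/K$. Therefore
$$a_\nu\mathbb E\chi_\nu(J_{\nu C})\le a_{\rm near}\mathbb E\chi_{\rm near}(J_{\rm near})+a_{\rm far}\mathbb E\chi_{\rm far}(J_{\rm far}).$$

Apply this inequality and Lemma 4 repeatedly, starting at the root. As $(1+1/\lambda)^L\le3$,
$$w\Pr[J_{\rm root}>0]\le3\sum_{\nu\in\mathcal T}a_\nu\chi_\nu(J_\nu),$$
where $\mathcal T$ is a set of terminal nodes contained in a single selection at $u$. At a terminal node,
$$\chi_\nu(J_\nu)\le3\lambda^8\big(1+W_\nu k_\nu(e)/\delta_\nu\big),$$
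which is at most $6\lambda^8$ unless the type is (a). We bound the sum by type.

*Type (a).* Here $1<KW_\nu k_\nu(e)/\delta_\nu$, and $a_\nu W_\nu/\delta_\nu=3HK/\theta$. So each term is $O(\lambda^{15}K^2)\,k_\nu(e)$. By (E5), the total is $O(\lambda^{20}K^2)\,p_e$.

*Type (b).* These terms are zero.

*Type (c).* Since (b) fails, $\rho_\nu>1$. The root's scale is at most $M^2$ and $K^{L/2}\ge M^4$. So at least $L/2$ steps on the way to $\nu$ go to far children, and $a_\nu\le wK^{-L/2}$. A selection has $2^L\le K^{L/4}$ leaves, so the total is at most $6\lambda^8w/M^2$.

*Type (d).* Assign $\nu$ to a pair $(\rho_\nu,j)$ with $j\le j_\nu$ and $e\in F_{\rho_\nu,j}$. Then $j\ge1$, because $F_{\rho_\nu,0}=\emptyset$. Let $C$ be the home cluster of $u$ at this scale and level $j-1$. By the minimality of $j_\nu$, we have $(\rho_\nu/K)\gamma_{\nu C}(u)>\Delta_\nu$, so
$$a_\nu\le O(\lambda^7/K)\,\gamma_{\nu C}(u).$$
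All nodes assigned to the same pair have the same $C$. By (E5) and (3), their values $\gamma_{\nu C}(u)$ sum to at most $4\Gamma2^{-j}$. The total over all pairs is $O(\lambda^{20}/K)\,\Lambda_e$. ∎

For a sufficiently large absolute constant $c_0$, put
$$\psi_e=\frac{c_0\lambda^{20}}w\Big(K^2p_e+\frac{\Lambda_e}K\Big)+\frac1M.$$
These numbers do not depend on $z$.

**Theorem 3.** *In polynomial time, PR returns either a valid inequality violated by $(p,y)$, or a random function $Y^z:\Omega\to\mathbb R$ such that*

1. *$|Y^z-\tau h_z|\le w\tau/K$ always;*
2. *every link satisfying (5) has $\Pr[\operatorname{osc}_eY^z>8\alpha\lambda^{-3}w\ell_e]\le\psi_e$.*

*Moreover, $\sum_ec_e\psi_e\le\beta B/(6w)$.*

*Proof.* Take $Y^z=Y_{\rm root}$. Part 1 follows from Lemma 2. Part 2 follows from (6) and Lemmas 5 and 6, since $2\lambda\alpha_1=8\alpha\lambda^{-3}$. The cost bounds in Definition 2 give $\sum_ec_e\Lambda_e\le\lambda^2\beta B$. Hence
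$$\sum_ec_e\psi_e\le\frac{c_0\lambda^{20}}w\Big(K^2+\frac{\lambda^2\beta}K\Big)B+B\le\frac{2c_0}{\lambda}\cdot\frac{\beta B}w+B\le\frac{\beta B}{6w}.\qquad∎$$

The cost inherited from smaller scales enters this bound with coefficient $O(1/\lambda)$. This is why one value of $\beta$ serves at every scale.

## V. Path Certification Oracle

### A. Building a faithful family

Fix a scale $r\ge\alpha$ and $w=2^{-j}$ with $0<j<\lambda$. Assume that the smaller scales have faithful families. Let $\eta=w/(4\lambda)$, and give link $e$ the weight $\operatorname{wt}(e)=c_e\psi_e$.

**Algorithm 2: Faithful Set Construction**

1. Run PR at every $z\in\Omega$. If any call returns an inequality, return it.
2. Set $F=\emptyset$ and mark all links *open*.
3. For each $z\in\Omega$ in turn:
   - Let $\mathcal E_i$ be the set of open links with $\min_eh_z\le i\eta$.
   - Choose the least $i\in\{1,\dots,\lambda+1\}$ with $\operatorname{wt}(\mathcal E_{i+1})\le2\operatorname{wt}(\mathcal E_i)+\operatorname{wt}(\mathcal E)/M$.
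   - Add to $F$ every $e\in\mathcal E_{i+1}$ with $\ell_e\le\tau$ and $\operatorname{osc}_eY^z>9\alpha\lambda^{-3}w\ell_e$.
   - Close the links of $\mathcal E_i$.
4. If $c(F)\le\beta B/w$, return $F_{r,j}=F$. Otherwise repeat with fresh randomness.

The threshold uses $9$ instead of $8$ to allow for finite precision. The function $Y^z$ is Lipschitz in the shifts and phases, with constant $M^{O(1)}$, so it suffices to draw them with polynomially many bits.

**Lemma 7.** *In expected polynomial time, Algorithm 2 returns either a violated valid inequality or an $(r,w)$-faithful set of cost at most $\beta B/w$.*

*Proof.* The index $i$ exists, since otherwise $\operatorname{wt}(\mathcal E_{\lambda+2})>2^\lambda\operatorname{wt}(\mathcal E)/M=\operatorname{wt}(\mathcal E)$. The chosen sets do not depend on the random draws. Each link is closed only once, so the chosen sets $\mathcal E_{i+1}$ have total weight at most $3\operatorname{wt}(\mathcal E)$.

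Since $(i+1)\eta\le w/2$, every tested link satisfies (5). Theorem 3 gives $\mathbb E\,c(F)\le\beta B/(2w)$, so each attempt succeeds with probability at least $1/2$.

For faithfulness, consider a path from $u$ to $v\ne u$ that avoids $F$ and has length at most $r/\alpha\le\tau$. Every link is eventually closed, because $h_z(z)\le\eta$ for all $z$. Let $z$ be the first point whose turn closes a link $e_0$ of the path, and let $i$ be its index. At the start of this turn all links of the path are open, and $e_0$ has a point with $h_z\le i\eta$.

Walk along the path from $e_0$ in either direction. Suppose all links met so far lie in $\mathcal E_{i+1}$. They were tested and not added to $F$. By part 1 of Theorem 3, each of their points therefore satisfies
$$h_z\le i\eta+\frac{2w}K+\frac{9\alpha\lambda^{-3}w}{\tau}\cdot\frac r\alpha= i\eta+\frac{2w}K+\frac{18Hw}{\lambda^3}\le(i+1)\eta.$$
The next link shares one of these points, so it also lies in $\mathcal E_{i+1}$. By induction, $h_z(u)$ and $h_z(v)$ are at most $w/2$. Then (1) and (2) give $q_r(u,v)\le w$. ∎

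### B. The critical path inequality

Faithfulness loses a factor $\alpha$ in distance. However, $\alpha$ does not depend on $w$, so we can take $w$ much smaller than $1/\alpha$. This lets us recover almost all of the lost distance.

Let $w=2^{-j}$ be the largest power of two not exceeding $\varepsilon/(5\alpha\lambda)$. Since $M\ge\varepsilon^{-2}$, we have $j<\lambda$. After building all the families, PC forms
$$F=\{e:p_e>w\}\ \cup\bigcup_{\text{scales }r\ge1}F_{r,j}.$$
There are $2\lambda+1$ such scales, so
$$c(F)\le\frac{(2\lambda+2)\beta B}{w}=O(\lambda^2\alpha\beta B/\varepsilon)=O(\lambda^{138}B/\varepsilon).\tag{7}$$

**Lemma 8.** *If $d_F(s,t)<(1-\varepsilon)D$ for some $(s,t)\in S$, then a valid inequality violated by $(p,y)$ can be found in polynomial time.*

*Proof.* Let $P$ be a shortest $s$–$t$ path avoiding $F$. It has at most $M$ links. Halve it recursively by number of links until single links remain. For each subpath $\Pi$ obtained, including $P$, let $r(\Pi)$ be the least power of two that is at least $\alpha\ell(\Pi)$. Then $r(\Pi)\le2\alpha\ell(\Pi)\le M^2$. Let $q(\Pi)$ be the value of $q_{r(\Pi)}$ at the endpoints of $\Pi$. If $\Pi$ is split, call its halves $\Pi'$ and $\Pi''$. We claim that the following inequality is valid:
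$$D\,q_{D-1}(s,t)\le\ell(P)+D\,q(P)+2\alpha\sum_{\Pi\text{ split}}\ell(\Pi)\big(q(\Pi')+q(\Pi'')\big)+2\alpha\sum_{e\in P}\ell_ep_e.\tag{8}$$

Evaluate it at the vector of any set $F'$. If $q(P)=1$, it holds. Otherwise, start with $P$ and keep replacing a subpath by its halves whenever both have $q=0$. Every final piece $\Pi$ has $q(\Pi)=0$, so its endpoints are within $d_{F'}$-distance $2\alpha\ell(\Pi)$. There are three kinds of final pieces:

- A piece with a half having $q=1$ is paid for by the first sum.
- A single link in $F'$ is paid for by the second sum.
- A single link outside $F'$ has its endpoints within distance $\ell_e$, and is paid for by $\ell(P)$.

By the triangle inequality, the right side is at least $d_{F'}(s,t)$, which is at least the left side. So (8) is valid.

At $(p,y)$, the left side equals $D$. Since $P$ avoids $F$, faithfulness gives $q(\Pi)\le w$ for every subpath, and $p_e\le w$ for every $e\in P$. The split subpaths have total length at most $\lambda\ell(P)$. So the right side is less than
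$$(1-\varepsilon)D+(1+4\alpha\lambda+2\alpha)wD\le D.\qquad∎$$

*Proof of Theorem 2.* Run the ellipsoid method on the variables $(p,y)$. At each proposed vector, first check the basic constraints and return one that is violated, if any. Then build faithful families in increasing order of scale using Lemma 7. Finally, form $F$ and compute the distances of all pairs.

If all these distances are at least $(1-\varepsilon)D$, return $F$, whose cost is bounded by (7). In every other case, Lemma 7 or Lemma 8 supplies a violated valid inequality.

All supplied inequalities have encoding length bounded by a polynomial independent of the proposed vector. So within polynomially many iterations, either a set is returned or the supplied inequalities are shown to have no common solution [11, Ch. 6]. The vector of any set of cost at most $B$ that puts all pairs at distance at least $D$ would satisfy them all. Hence, in the second case, no such set exists. Each iteration takes expected polynomial time. ∎

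## VI. Limits of the Guarantee

*Direction.* Directed cLPI contains directed multicut for every $\varepsilon<1$. To see this, subdivide each arc by a node with weight function $T\cdot\mathbf 1[x\ge1]$, and give the original nodes weight $0$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, directed multicut is hard to approximate within $2^{\Omega(\log^{1-c}n)}$ for every fixed $c>0$ [12]. Under that assumption, Theorem 1 cannot extend to directed networks.

*Dependence on $n$.* Assuming the Unique Games Conjecture, a constant ratio is NP-hard to achieve for every fixed $\varepsilon<1$, even for one pair in an undirected graph [5, Thm. 1.3].

*Dependence on $\varepsilon$.* Undirected cLPI with very small $\varepsilon$ contains multicut in directed acyclic graphs. Number the $N$ vertices topologically and give them weight $0$. Subdivide each arc $(u,v)$ by a removable node of weight $v-u$, and forget the directions. For each pair $s<t$, use as its source a new leaf attached to $s$, with fixed weight $N-(t-s)$. Take $T=N+1$ and $\varepsilon<1/T$. The paths that must be blocked are then exactly the directed ones. So a polynomial-time ratio polylogarithmic in both $n$ and $1/\varepsilon$ would give a polylogarithmic approximation for that problem.

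## VII. Conclusion

For fixed $\varepsilon$, the $\varepsilon$-feasible guarantee for undirected cLPI can be achieved in expected polynomial time with a ratio polylogarithmic in the number of nodes. The number of short paths, the number of pairs and the shapes of the monotone weight functions do not affect this bound.

We have not optimized the exponent $138$, and we have not implemented the algorithm. The main remaining questions are the true power of $\log n$, the best dependence on $\varepsilon$, and whether a combinatorial algorithm can give a comparable guarantee.
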